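# Concerning the Convergence of Vector Quantization Algorithms: All Runs Collapse onto Finitely Many Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Lepetz, Némoz-Gaillard and Aupetit placed K-means, Self-Organizing Maps and the Neural-Gas in one framework, and asked for a convergence theorem covering all of them, whether or not the energy is a potential. We prove such a theorem for a constant adaptation step. Almost surely, the runs started from all possible initial states produce only finitely many sequences of gains, and they converge exponentially fast to finitely many stationary trajectories determined by the data. The theorem applies to bounded densities, continuous or not. For soft-competitive rules and almost all parameter values, it also applies to generic finite training sets, presented in any stationary ergodic order. With cyclic presentation, every run then converges to a periodic orbit. For the three classical algorithms with independent data, we show that the limit trajectory is unique up to a relabeling of the prototypes. In particular, the Neural-Gas forgets its initial state at an exponential rate on a finite training set.

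## Keywords

Vector Quantization, K-means, Self-Organizing Maps, Neural-Gas, almost sure convergence, synchronization, piecewise contraction

## 1 Introduction

A vector quantizer represents data lying in a set $V\subset\mathbb R^d$ by $n$ prototypes $w=(w_1,\dots,w_n)$. On-line algorithms read a stream of data $v_0,v_1,\dots$ and apply the adaptation rule

$$w_p(t+1)=w_p(t)+\alpha\,\psi_p(w(t),v_t)\,(v_t-w_p(t)),\tag{1}$$

where $\alpha$ is the step and $\psi_p$ the neighborhood function. The associated energy is the mean of $\frac12\sum_p\psi_p(w,v)|v-w_p|^2$ over the data.

Lepetz et al. (2006) observed that in most algorithms $\psi_p$ depends only on comparisons between the distances $|v-w_a|$. It is therefore locally constant outside thin tubes around the boundaries where two distances are equal. They suggested that these boundaries have a negligible effect, and that one theorem should give the convergence of all such rules.

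The known results treat the algorithms separately. The K-means energy is a potential, which yields convergence to the set of stationary points for decreasing steps (So et al., 2022). The Kohonen rule has no potential (Erwin et al., 1992). For a constant step, convergence in law was proved in arbitrary dimension by Bouton and Pagès (1997) for K-means and by Sadeghi (2001) for the Kohonen rule. These two results use Doeblin's condition and continuous data. They say nothing about two runs fed with the same stream, and they do not apply to a finite training set. For that case, Cottrell et al. (1998, Section 6.1) single out the Voronoï boundaries as the obstacle.

With a constant step the prototypes never stop moving, so the natural limit of a run is a trajectory that depends on the data alone. We prove that finitely many such trajectories attract all runs simultaneously. No potential is needed, and finite training sets are included.

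Several ingredients come from other fields. Convergence to a stationary trajectory is classical for continuous random contractions (Diaconis and Freedman, 1999), and finitely supported random equilibria appear in Le Jan (1987). Typical deterministic piecewise contractions are asymptotically periodic (Bruin and Deane, 2009; Nogueira et al., 2018; Gaivão and Pires, 2024; Jain and Liverani, 2025). From that literature we borrow the plan of counting itineraries and then excluding parameters. Its perturbations, however, lead out of the class of adaptation rules. Moreover, our prototypes contract at different rates, and such non-conformal piecewise contractions can have exponentially many itineraries (Kruglikov and Rypdal, 2006). We rule this out by an argument on minimal algebraic sets, in the spirit of Furstenberg (1963).

Section 2 gives the framework, and Section 3 defines paths and margins. Section 4 states and proves the main theorem. Section 5 proves uniqueness for the classical algorithms, and Section 6 concludes.

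## 2 Framework

### 2.1 The rules

Let $V$ be compact and convex, of diameter $\delta>0$. A *state* is a point $w\in V^n$, and $\|w\|=\max_p|w_p|$. Put

$$D_{ab}(w,v)=|v-w_a|^2-|v-w_b|^2=\langle w_a-w_b,\;w_a+w_b-2v\rangle .$$

We call $g_p=\alpha\psi_p(w,v)$ the *gains* and write $g=\Gamma(w,v)$. As in Lepetz et al. (2006), $\Gamma$ is a function of the signs of the $D_{ab}$. It takes its values in a finite set $\mathcal G$, which we assume lies in $[0,1)^n$. We say that $g$ *distinguishes* $a$ and $b$ if $g_a\ne g_b$. We require two properties.

- **(W)** At least one of the prototypes nearest to $v$ has a positive gain.
- **(C)** If $\Gamma(w,v)=g$, and $D_{ab}(w',v')$ has the sign of $D_{ab}(w,v)$ for every pair distinguished by $g$, then $\Gamma(w',v')=g$.

Condition (C) says that a comparison matters only when the two prototypes compared are treated differently. It is automatic when the $n$ gains are always distinct, as in the Neural-Gas. It also holds when the gains depend only on the winner and the winner has the strictly largest gain, as in K-means and Self-Organizing Maps. In these algorithms we break equalities of distances by index.

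A rule is *persistent* if presenting a datum twice in a row produces the same gains twice. The three algorithms above are persistent, because a step preserves the ranking (Neural-Gas) or the winner (the other two).

### 2.2 The data

The stream $(v_t)_{t\in\mathbb Z}$ takes its values in $V$, and $S$ denotes the time shift. We consider two settings.

- **(S1) Density.** The $v_t$ are independent, with a common bounded density $P$. Either all gains are positive, or the support of $P$ is $V$.
- **(S2) Training set.** The stream is stationary, ergodic and not constant. Its values lie in a finite set $X$ with no two orthogonal chords:
$$\langle x-x',y-y'\rangle\ne0\quad\text{for all }x\ne x',\ y\ne y'\text{ in }X.\tag{2}$$
All gains are positive. Either the rule is persistent, or no datum is presented twice in a row.

Condition (2) holds for every $X$ if $d=1$, and for Lebesgue-almost every $X$ in any dimension. Setting (S2) includes independent draws. With a uniformly random time origin, it also includes cyclic presentation and reshuffling at each epoch.

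In (S2) we need one free parameter. We raise all the gains to a common power $\theta>0$, and persistence, when assumed, is assumed for all $\theta$. We keep the name $g$ for the gain vector and display the exponent only when it varies. For the usual gains $\alpha e^{-u/\sigma}$, where $u$ is a rank or a function of a lattice distance, the exponent moves $(\log\frac1\alpha,\frac1\sigma)$ along a ray. A statement valid for almost every $\theta$ on each ray is valid for almost every $(\alpha,\sigma)$.

## 3 Paths and margins

### 3.1 Paths and itineraries

A *run* is a solution of (1). To use compactness, we enlarge the set of runs.

**Definition.** A triple $(w,v,g)$ is *admissible* if it lies in the closure of the graph of $\Gamma$. A *path* is a sequence of admissible triples $(w(t),v_t,g(t))$, indexed by an interval of integers, such that

$$w_p(t+1)=w_p(t)+g_p(t)(v_t-w_p(t)).\tag{3}$$

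In (S2) we also require $v_t\in X$, and $g(t)=g(t-1)$ whenever $v_t=v_{t-1}$. The sequence of gain vectors is the *itinerary* of the path.

Runs are paths. For given data, the paths indexed by $t\ge0$ form a compact set in the product topology. Two solutions of (3) with the same data and gains satisfy

$$\|w(t)-w'(t)\|\le\Lambda_t\,\|w(0)-w'(0)\|,\qquad \Lambda_t=\max_p\prod_{0\le s<t}(1-g_p(s)).\tag{4}$$

We call $t$ a *change time* if $v_t\ne v_{t-1}$. In (S1), almost surely every time is a change time. A *stationary path* is a random path indexed by $\mathbb Z$, with shift-invariant law, whose data have the law of the stream.

### 3.2 Margins and locked states

The *margin* $\mu$ of an admissible triple $(w,v,g)$ is the minimum of $|D_{ab}(w,v)|$ over the pairs distinguished by $g$. It is infinite if there is no such pair. A *tie* is a triple of margin zero. The following property is our version of Proposition 1 of Lepetz et al. (2006):

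$$4\delta\|w'-w\|<\mu\ \Longrightarrow\ g\text{ is the only admissible gain vector at }(w',v).\tag{5}$$

Indeed, $D_{ab}$ is $4\delta$-Lipschitz in $w$. For the distinguished pairs, its sign is therefore the same near $(w,v)$ and near $(w',v)$. Since $\Gamma=g$ at points arbitrarily close to $(w,v)$, condition (C) gives $\Gamma=g$ on a neighborhood of $(w',v)$.

**Definition.** Given the data, a state is *locked* at a change time $t$ if all the paths starting at time $t$ in some neighborhood of this state have the same infinite itinerary.

## 4 All runs collapse onto finitely many trajectories

**Theorem 1.** *Consider a rule satisfying (W) and (C). In setting (S1), and in setting (S2) for Lebesgue-almost every $\theta$, the following holds.*

1. *Almost surely, the runs started at time $0$ from all the states of $V^n$ have only finitely many itineraries.*
2. *There are a deterministic integer $k$ and $k$ trajectories, which are functions of the data and whose unordered collection is stationary, with the following property. Almost surely, after a finite time common to all initial states, each run has the gains of one of these trajectories and approaches it exponentially fast.*
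3. *Almost surely, time averages of continuous functions of the state converge along every run. If the stream is periodic, the $k$ trajectories are periodic. If the data are independent, there is an integer $q\ge1$ such that the law of $w(qt+j)$ converges weakly as $t\to\infty$, for every initial state and every $j$.*

The first part says that the boundaries divide the continuum of initial states only finitely many times. The other two parts turn this into convergence.

### 4.1 Proof of the theorem

We first show that exact ties are rare, so that the number of itineraries grows subexponentially. This makes exponentially small margins exceptional. The contraction (4) then dominates the margins, and (5) locks the paths.

#### 4.1.1 Dependence on the exponent

This step concerns (S2). Take any sequence $(v_j,g(j))_{j\le t}$ in $X\times\mathcal G$ whose gains repeat when the datum repeats. Admissibility is not required. The formula

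$$w_p(j;\theta)=\sum_{i<j}g_p(i)^\theta\prod_{i<l<j}\bigl(1-g_p(l)^\theta\bigr)\,v_i\tag{6}$$

defines a solution of (3) in $V^n$.

**Proposition 1.** *Let $t$ be a change time. Suppose that $a,b$ are distinguished at some earlier change time, let $s$ be the last one, and name them so that $g_a(s)<g_b(s)$. Then*

$$D_{ab}(w(t;\theta),v_t)=G(\theta)\prod_{s\le j<t}\bigl(1-g_a(j)^\theta\bigr),$$

*where $G$ is real analytic and not identically zero. For every $\Theta$ there are $C,\beta>0$, independent of the sequence and of $s,t,a,b$, such that*

$$\operatorname{Leb}\{\theta\in[0,\Theta]:|G(\theta)|\le\eta\}\le C\eta^\beta\qquad(\eta>0).\tag{7}$$

*Proof.* Let $r$ be the number of consecutive presentations of $v_s$ starting at time $s$, and let $\rho(\theta)=(1-g_b(s)^\theta)/(1-g_a(s)^\theta)$. At the times in $[s+r,t)$ the two prototypes have equal gains. The factorization therefore holds with

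$$G=\bigl\langle w_a(s)-v_s-\rho^{\,r}(w_b(s)-v_s),\;w_a(t)+w_b(t)-2v_t\bigr\rangle .$$

The function $\rho$ extends analytically to $0$ and takes its values in $(0,1)$ on $[0,\Theta]$. There are finitely many gain values $\gamma$. So $[0,\Theta]$ has a connected complex neighborhood $U$ on which all the $|1-\gamma^\theta|$ are bounded by a constant less than $1$, and all the functions $\rho$ are holomorphic of modulus at most $1$. Extending the scalar product bilinearly, $G$ is holomorphic on $U$ and bounded there by a uniform constant.

At $\theta=0$, formula (6) gives $w_p(j)=v_{j-1}$. Hence

$$G(0)=2\,(1-\rho(0)^r)\,\langle v_{s-1}-v_s,\;v_{t-1}-v_t\rangle .$$

By (2), $|G(0)|$ has a uniform positive lower bound. By Montel's theorem, all the functions $G$ thus lie in a compact family which does not contain $0$.

Compactness gives $m$ and $c>0$ with $\max_{j\le m}|G^{(j)}(\theta)|\ge2c$ for all these $G$ and all $\theta\in[0,\Theta]$. The derivatives up to order $m+1$ are uniformly bounded. So $[0,\Theta]$ splits into a bounded number of intervals, on each of which $|G^{(j)}|\ge c$ for some $j\le m$. On such an interval, the set $\{|G|\le\eta\}$ is empty for $\eta<c$ if $j=0$, and has measure $O(\eta^{1/j})$ otherwise, by the classical sublevel set estimate. This proves (7). ∎

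#### 4.1.2 Exact ties are rare

**Proposition 2.** *In (S1), almost surely no path has more than $M=(4d+1)n^2$ ties. In (S2), for all but countably many $\theta$ and for every $\varepsilon>0$, each path of sufficiently large length $m$, with any data in $X$, has at most $\varepsilon m$ ties at change times.*

*Proof in (S1).* Fix a sequence of $m$ gain vectors, a pair $a,b$, and times $t_1<\dots<t_{4d+2}$ at which this pair is distinguished. Let $Z$ be the semialgebraic set of the points

$$(w_a(0),w_b(0),v_0,\dots,v_{m-1})\in\mathbb R^{2d+md}$$

for which the solution of (3) has $D_{ab}=0$ at all these times. For each $j\le2d+1$ there are two cases.

- If $w_a(t_{2j})\ne w_b(t_{2j})$, then $v_{t_{2j}}$ lies in a hyperplane determined by the earlier coordinates.
- Otherwise, let $s\in[t_{2j-1},t_{2j})$ be the last time before $t_{2j}$ at which the pair is distinguished. Equal gains multiply $w_a-w_b$ by a nonzero factor, so $w_a(s+1)=w_b(s+1)$. This determines $v_s$ from the earlier coordinates.

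Each choice of cases loses a dimension at $2d+1$ distinct times. Hence $\dim Z<md$, and the projection of $Z$ on the data is a null set. There are countably many such sets $Z$.

*Proof in (S2).* Suppose the conclusion fails at $\theta$. Average the shifts of longer and longer offending paths and pass to a limit. This gives a shift-invariant probability $\nu$ on two-sided paths which charges the closed set "time $0$ is a change time and a tie".

We can therefore fix $z\in X$ and a pair $a,b$ such that the event

$$A_Y=\{v_0=z\ne v_{-1},\ \ g_a(0)\ne g_b(0),\ \ w(0)\in Y\}$$

has positive measure when $Y$ is the quadric $Q=\{w\in\mathbb R^{nd}:D_{ab}(w,z)=0\}$. Decreasing chains of algebraic sets terminate, so there is a minimal algebraic set $Y\subset Q$ with $\nu(A_Y)>0$.

By Poincaré recurrence, $A_Y\cap S^{-m}A_Y$ has positive measure for some $m\ge1$. It still has positive measure after we fix a suitable word of data and gains on $[0,m)$. This word defines an affine strict contraction $F$ with $w(m)=F(w(0))$. The algebraic set $Y'=Y\cap F^{-1}(Y)$ then satisfies $\nu(A_{Y'})>0$, so $Y'=Y$ by minimality. Thus $F(Y)\subset Y$. Since $Y$ is closed and nonempty, the fixed point of $F$ lies in $Y\subset Q$.

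This fixed point is the state $w(0;\theta)$ given by (6) for the periodic repetition of the word. In that repetition, $0$ and $-m$ are change times, and $a,b$ are distinguished at time $-m$. So $\theta$ is a zero of the corresponding function $G$ of Proposition 1. There are countably many words, and each $G$ has countably many zeros. ∎

#### 4.1.3 The number of itineraries

For given data, let $\mathcal I_t$ be the set of itineraries of the paths on $[0,t)$. In (S2), let $\mathcal I_t(J)$ be the union of these sets over $\theta\in J$.

**Proposition 3.** *In (S1), $|\mathcal I_t|=e^{o(t)}$ almost surely. In (S2), for all but countably many $\theta_0$ and every $\varepsilon>0$, there are an open interval $J\ni\theta_0$ and a constant $C$ such that $|\mathcal I_t(J)|\le Ce^{\varepsilon t}$ for all $t$ and all data.*

*Proof.* Fix $\varepsilon>0$. We first find $\eta>0$ such that every path has at most $3\varepsilon t+O(1)$ change times in $[0,t)$ with margin at most $\eta$.

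In (S2), take $m\ge1/\varepsilon$ large enough for Proposition 2 at $\theta_0$. By compactness, the bound $\varepsilon m$ persists when "tie" is replaced by "margin at most $\eta$", for $\eta$ small and $\theta$ in a small interval $J\ni\theta_0$. Now cut $[0,t)$ into blocks of length $m$, counting the first time of each block separately.

In (S1), take $m\ge M/\varepsilon$. By Proposition 2 and compactness, almost every block of $m$ data admits an $\eta$ for which no path has more than $M$ margins at most $\eta$ in the block. Choose an $\eta$ that works with probability greater than $1-\varepsilon$, and apply the law of large numbers to the blocks.

Next, cover $V^n$ by finitely many sets of diameter less than $\eta/(8\delta)$. Two paths which start in the same set stay within $\eta/(4\delta)$ of each other as long as their itineraries agree. In (S1) this follows from (4). In (S2) it holds after shrinking $J$, because uniform contraction makes the solutions of (3) Lipschitz in $\theta$, uniformly in time.

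By (5), the two itineraries can first differ only at time $0$, or at a change time where both margins are at most $\eta$. So the itineraries issued from one set form a tree in which each branch meets at most $3\varepsilon t+O(1)$ branching nodes. Such a tree has at most $|\mathcal G|^{3\varepsilon t+O(1)}$ leaves. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

#### 4.1.4 Small margins are rare

To each itinerary we attach a *reference solution* $\hat w$ of (3) with these gains. In (S1) it starts from a fixed state. In (S2) it is given by (6), with $g(j)=g(0)$ for $j<0$. By (4), every path is within $\delta\Lambda_t$ of its reference solution at time $t$. Let $\ell>0$ be one minus the largest gain.

**Proposition 4.** *In (S1), and in (S2) for almost every $\theta$, the following holds almost surely, for every $\varepsilon>0$ and all large change times $t$. Take any itinerary in $\mathcal I_t$ and any pair $a,b$ whose last distinguishing change time $s<t$ satisfies $s\ge t/2$. Then*

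$$|D_{ab}(\hat w(t),v_t)|\ge \ell^{\,t-s}e^{-\varepsilon t}.$$

*Proof.* It suffices to treat each $\varepsilon$ of a sequence tending to $0$.

In (S1), the set $\mathcal I_t$ and the reference states $\hat w(t)$ depend only on $v_0,\dots,v_{t-1}$. Put $\eta=e^{-\varepsilon t/2}$. Call $v_t$ bad for an itinerary in either of two cases:

- it lies within $\eta$ of the bisector of two distinct reference prototypes;
- some gain vector distinguishing a pair would bring the two reference prototypes within $\eta$ of each other.

The bad values lie in a bounded number of slabs and balls, of total probability $O(\eta)$. By Proposition 3, $\sum_t|\mathcal I_t|e^{-\varepsilon t/2}$ is almost surely finite. The conditional Borel–Cantelli lemma shows that eventually no datum is bad for any itinerary. For large $t$ we then have $|\hat w_a(t)-\hat w_b(t)|\ge\ell^{t-s}e^{-\varepsilon s/2}$. The bound follows because $|D_{ab}|$ is $2|w_a-w_b|$ times the distance from the datum to the bisector.

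In (S2), fix the data and $\Theta$. Around any non-exceptional $\theta_0<\Theta$, choose $J\subset(0,\Theta)$ with $|\mathcal I_t(J)|\le Ce^{\beta\varepsilon t/2}$. By (7),

$$\operatorname{Leb}\{\theta\in J:\ |G(\theta)|\le e^{-\varepsilon t}\text{ for some pair and some itinerary in }\mathcal I_t(J)\}\le C'e^{-\beta\varepsilon t/2}.\tag{8}$$

The Borel–Cantelli lemma and Proposition 1 give the bound for almost every $\theta\in J$. Countably many such intervals cover the non-exceptional exponents. Fubini's theorem then exchanges $\theta$ and the data. ∎

#### 4.1.5 No prototype stops moving

**Proposition 5.** *Almost surely, on every path, every prototype has a positive gain infinitely often.*

*Proof.* Only (S1) with support $V$ needs a proof. Almost surely, every nonempty open set of finite words in $V$ occurs infinitely often in the stream. Suppose that from some time on, prototype $p$ has zero gain and stays at $y$. Consider $n$ later consecutive data $z_1,\dots,z_n$ whose distances $r_j=|z_j-y|$ are positive and decrease sufficiently fast.

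Property (W) passes to admissible triples. So when $z_j$ is presented, a nearest prototype $q_j\ne p$ has a gain at least $\gamma$, the least positive gain. It ends within $(1-\gamma)r_j$ of $z_j$, hence at distance at least $\gamma r_j$ from $y$.

A later datum $z_i$ changes a distance $r$ from $y$ into a distance at least $\ell r-r_i$. If the ratios $r_{i+1}/r_i$ are small enough, $q_j$ is thus farther than $2r_i$ from $y$ when $z_i$ is presented, for every $i>j$. It is then farther from $z_i$ than $p$ is. So $p,q_1,\dots,q_n$ are $n+1$ distinct prototypes, which is impossible. ∎

#### 4.1.6 Proof of the first part

*Stationary paths are locked.* On a stationary path, a stationary set of times is almost surely either empty or of positive density. By Proposition 5, there is therefore a random $\chi>0$ with $\Lambda_t\le e^{-\chi t}$ for large $t$. Likewise, consecutive change times $s<t$ distinguishing a given pair satisfy $t-s=o(t)$. Proposition 4 with $\varepsilon=\chi/3$ shows that the margin at large change times satisfies

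$$\mu_t\ge e^{-\chi t/3-o(t)}-4\delta^2e^{-\chi t}\ge e^{-\chi t/2}.$$

Only finitely many change times are ties, so by stationarity none is. The infimum of $\mu_t/\Lambda_t$ over the change times $t\ge0$ is thus positive. By (4), (5) and induction on $t$, the state $w(0)$ is almost surely locked whenever $0$ is a change time.

*Every path becomes locked.* Let $B$ range over the closed balls with rational center and radius. Let $E_B$ be the Borel set of data sequences for which $0$ is a change time and all the paths from $B$ have the same itinerary. Choose continuous functions $f_{B,j}$ of the data converging to $\mathbf 1_{E_B}$ in $L^1$. Almost every data sequence satisfies the ergodic theorem for all continuous functions and all the functions $|f_{B,j}-\mathbf 1_{E_B}|$.

Fix such data and any path, and extend its states and gains arbitrarily to negative times. Along a subsequence, the averages of its shifts converge to the law $\nu$ of a stationary path. Approximating $\mathbf 1_{E_B}$ by $f_{B,j}$, we get along this subsequence, for every continuous $\varphi$,

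$$\frac1T\sum_{t<T}\mathbf 1_{E_B}(S^tv)\,\varphi(w(t))\longrightarrow\int\mathbf 1_{E_B}(v)\,\varphi(w(0))\,d\nu .$$

Since stationary paths are locked, the right side is positive for some $B$ and some $\varphi\ge0$ supported in the interior of $B$. So our path is locked at some time $t$.

*Finiteness.* Any path sufficiently close to this one shares its first $t$ gain vectors and has a nearby state at time $t$. It therefore has the same infinite itinerary. The itinerary is thus a locally constant function on the compact set of paths, and it takes finitely many values. This proves part 1, for paths as well as runs.

#### 4.1.7 Proof of the last two parts

Call two paths *equivalent* if their itineraries eventually agree, and let $\mathcal T(v)$ be the finite set of classes. Dropping the first step injects $\mathcal T(v)$ into $\mathcal T(Sv)$. By stationarity and ergodicity, $|\mathcal T(v)|$ is almost surely a constant $k$, and these injections are bijections. They define an invertible map $\hat S$ on the pairs $(v,c)$ with $c\in\mathcal T(v)$. It preserves the measure for which $c$ is uniform given $v$.

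Let $\tau(v)<\infty$ be the time from which equivalent paths have equal gains. By recurrence, $\tau(S^{-t}v)\le t/2$ for infinitely many $t$. Whenever $\tau(S^{-t}v)\le t$, all the paths which start at time $-t$ and continue in the class $c$ have the same gain vector at time $0$. Call it $g^*(v,c)$. It does not depend on $t$, since a path started earlier restricts to a path started later. By construction, every path of class $c$ satisfies

$$g(t)=g^*(\hat S^t(v,c))\qquad\text{for all }t\ge\tau(v).$$

By Proposition 5 and stationarity, each component of these gains is positive with positive frequency, in both time directions. The series (6) with these gains therefore defines a state $W(v,c)$. The trajectory $W(\hat S^t(v,c))$ is a limit of paths started in the remote past, so it is a stationary path. Inequality (4) now proves part 2.

Time averages converge by the ergodic theorem for $\hat S$. If the stream is periodic, $\hat S$ permutes a finite set, so the trajectories are periodic.

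Finally, let the data be independent. Each power of $\hat S$ has at most $k$ ergodic components. Choose $q$ for which $\hat S^q$ has the largest number. Each component is then a totally ergodic extension of $S^q$, with fibers of some constant size $k'$. If it has an eigenfunction of eigenvalue $\lambda$, the product of this function over the fiber is an eigenfunction of $S^q$ of eigenvalue $\lambda^{k'}$. Hence $\lambda^{k'}=1$, and $\lambda=1$ by total ergodicity.

Each component is thus weakly mixing. A weakly mixing finite extension of a mixing transformation is mixing (Rudolph, 1985). For a given initial state, let $c(v)$ be the class of its run. For continuous $f$,

$$\mathbb E f(w(qt+j))=k\int\mathbf 1_{\{c=c(v)\}}\;f\circ W\circ\hat S^{\,qt+j}+o(1),$$

and the right side converges by mixing on each component. ∎

### 4.2 Condition (C) cannot be dropped

Let $P$ be uniform on a disc and $n=3$. Take $g_1=g_2=1/2$, and let $g_3$ be $1/3$ if $D_{12}\le0$ and $1/4$ otherwise. The direction of $w_1-w_2$ never changes.

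Consider two runs with the same midpoint $(w_1+w_2)/2$ and different directions. Their common midpoint returns infinitely often near the center of the disc. At each return, the next datum falls between the two bisectors with probability bounded below. So the runs almost surely have different gains infinitely often, and there are infinitely many itineraries.

### 4.3 What the theorem shows

**Consequence 1.** The existence of a potential is irrelevant to this form of convergence. Theorem 1 makes no assumption on the averaged differential equation of the rule.

**Consequence 2.** The boundaries are negligible in an exact sense. After a finite time, they never again separate two runs that have had the same gains so far.

**Consequence 3.** No initial state is left undecided between two limit trajectories. This is a benefit of the discontinuities: a continuous update would keep the image of $V^n$ connected.

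### 4.4 Decreasing steps

When all pairs are always distinguished and the data have a density, a direct argument also handles rules that depend on time. It covers the Neural-Gas with steps of order $t^{-b}$, $b<1$, and any schedule of widths within a compact subset of $(0,\infty)$.

**Proposition 6.** *Let the data be independent with a bounded density. Suppose that at time $t$ all the gains $g_p$, and all the differences $|g_p-g_q|$ with $p\ne q$, are at least $\kappa_t=c(t+1)^{-b}$, where $c>0$ and $0\le b<1$. Then the number of infinite itineraries of runs has finite expectation.*

*Proof.* Let $K_t$ count the itineraries of length $t$, and put $\rho_t=\prod_{s<t}(1-\kappa_s)$. An itinerary can branch at time $t$ only if its reference solution satisfies $|D_{ab}|\le4\delta^2\rho_t$ for some pair. Then the two prototypes are within $O(\sqrt{\rho_t})$ of each other, or $v_t$ is within $O(\sqrt{\rho_t})$ of their bisector.

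Condition on $v_0,\dots,v_{t-2}$. For each of the $K_{t-1}$ itineraries and each of its boundedly many extensions, this event has probability $O(\sqrt{\rho_t}/\kappa_{t-1})$. Hence

$$\mathbb EK_{t+1}\le(1+C\sqrt{\rho_t}/\kappa_{t-1})\,\mathbb EK_t,$$

and the product of these factors converges. ∎

Runs with the same itinerary are then within $\delta e^{-c't^{1-b}}$ of each other.

## 5 Application to existing rules

Let $\Sigma$ be the group of all permutations of the prototypes for K-means and the Neural-Gas, and the symmetry group of the grid for a Self-Organizing Map. Below, $h$ is positive and strictly decreasing, with $\alpha h(0)<1$.

**Theorem 2.** *Let the data be independent, and consider one of the following cases:*

- *K-means in (S1);*
- *a Self-Organizing Map in (S1), on a chain or a rectangular grid, with gains $\alpha h(|q-p|)$, where $q$ is the winner and $|q-p|$ is the Euclidean distance in the grid, provided the support of $P$ has an interior point;*
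- *the Neural-Gas, with gains $\alpha h(\text{rank})$, in (S1), or in (S2) for almost every $\theta$.*

*Then almost surely there is a time after which any two runs have the same gains, up to a fixed relabeling in $\Sigma$. After this relabeling they approach each other exponentially fast. The law of the state modulo $\Sigma$ converges to a limit independent of the initial state. For the Neural-Gas, there are $C,c>0$ such that*

$$\mathbb E\sup_{w(0),\,w'(0)}\ \min_{\pi\in\Sigma}\|w(t)-\pi w'(t)\|\le Ce^{-ct}.\tag{9}$$

For these rules, a gain vector is admissible exactly when it results from breaking the equalities of distances in some way. So $\Sigma$ acts on paths and on $\mathcal T(v)$, and the number of its orbits in $\mathcal T(v)$ is almost surely constant. Apart from (9), it suffices to show that this number is $1$. The orbit of $W(v,c)$ then depends on $v$ alone, and its law is the required limit.

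We shall use the following fact.

**(L)** *In (S1), a fixed state with distinct prototypes is almost surely locked at time $0$.*

Indeed, its run almost surely has no collision and no tie, and it is locked at some finite time. Property (5) applies to the finitely many earlier steps.

### 5.1 K-means

Say that a pair of states *reaches* another pair if every neighborhood of the latter can be entered by presenting to both states a finite word of data that causes no tie. Such words form an open set and act continuously near the initial pair. The relation is therefore transitive, and each neighborhood is entered with positive probability.

We claim that two states, each with distinct prototypes interior to $V$, reach a pair $(u,\pi u)$ where $u$ has distinct prototypes. Suppose that they share $j<n$ positions. We add one more.

For $d\ge2$, let $x,x'$ be unshared positions of the first and second state. Data close to a shared position drag it, in both states, along any polygonal line interior to $V$ that avoids the other prototypes. Move all the shared positions in this way outside the closed ball of diameter $[x,x']$. A generic datum near the center of this ball is won by an unshared prototype in each state. Repeating it brings both winners to it.

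For $d=1$, arrange inductively that the $j$ leftmost positions are shared, and let $x<x'$ be the next ones. Let $\kappa$ be the distance from $x$ to the last shared position, with $\kappa=\delta$ if $j=0$. Repeat a generic datum $v\in(x,x')$ with $x'-v<\kappa$. This brings $x'$ to $v$ and moves none of the first $j$ positions. If $x$ is the winner in the first state, we are done. Otherwise $x$ has not moved, and we start again. After finitely many rounds, $v$ can be taken so close to $x$ that $x$ wins.

The claim and (L) show that the runs from two such states become equivalent, up to a permutation, with positive probability.

Now consider the set $A=\{W(v,c):c\in\mathcal T(v)\}$. By part 2 of Theorem 1 and stationarity, it is the Hausdorff limit in probability of the sets of time-$0$ states of paths started at time $-t$. It therefore depends only on the past. Its states are locked. Their prototypes are interior by Proposition 5, and distinct because a collision would later cause a tie.

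Suppose that, with positive probability, two points of $A$ are not permutations of each other. The future is independent of the past, so with positive probability their classes satisfy $c'=\pi c$ for some $\pi$. This gives $W(v,c')=\pi W(v,c)$, a contradiction. Thus $A$ is a single orbit, and so is $\mathcal T(v)$, since the states of $A$ are locked.

### 5.2 Self-Organizing Maps

Call $u$ a *reset state* if, for every $\eta>0$, some event of positive probability depending on finitely many data brings every path within $\eta$ of $\Sigma u$. By (L) and independence, a reset state with distinct prototypes gives a single orbit with positive probability, hence almost surely.

Let $x$ be interior to the support, and let $e$ be a small nonzero vector. Present data very close to $x$ many times, then one very close to $x+\varepsilon e$. If $q$ wins this last datum, then

$$w_p=x+\varepsilon\alpha h(|q-p|)\,e+o(\varepsilon).$$

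A datum very close to $x-e$ is then won by a unit farthest from $q$ in the grid, hence by a corner $q_0$. All corners are equivalent under $\Sigma$. Letting $\varepsilon\to0$ shows that $u_p=x-\alpha h(|q_0-p|)\,e$ is a reset state. For a chain, its prototypes are already distinct.

If all the admissible gain vectors at a reset state, for a datum in the support, lead to one orbit of $\Sigma$, then that orbit consists of reset states. A generic datum keeps distinct prototypes distinct and separates the pairs that its gain vector distinguishes.

The corner opposite to $q_0$ is alone at its position in $u$. Let it win a generic nearby datum. Two units can now share a position only if they are mirror images in the diagonal through $q_0$.

- If the grid is not square, a third corner is alone at its position, because its mirror image lies outside the grid. Let it win a generic nearby datum.
- If the grid is square, the other two corners share a position and the state is invariant under the reflection. For a generic nearby datum, the two possible winners lead to the same orbit.

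The distances to three corners determine a point of the grid. The resulting reset state therefore has distinct prototypes.

### 5.3 Neural-Gas

Let $\gamma_1>\dots>\gamma_n>0$ be the gains and $\lambda=1-\gamma_n$. Fix $x\ne y$ in the support of the data, and put $u_p=x+\gamma_p(y-x)$. Many data close to $x$, followed by one close to $y$, bring every run arbitrarily close to a permutation of $u$, whatever the ranking at the last step.

Consider the run from $u$, with the convention $v_{-1}=y$, and let $\mu_t$ be its margins. We claim that $\mu_t>0$ almost surely at $t=0$ and at all change times, and that

$$\mathbb P\bigl(t\text{ is a change time and }\mu_t\le\lambda^{t/2}\bigr)\le Ce^{-ct}.\tag{10}$$

In (S1), the slab and ball estimates of Proposition 4 give $\mathbb P(\mu_t\le\eta)\le C\sqrt\eta$, which proves both claims.

In (S2), this run is given by (6) for the past $\dots,x,x,y$, and all pairs are distinguished at all times. The margin at $(u,y)$ is positive. Proposition 1, applied to the countably many finite words, excludes ties at change times outside a countable set of exponents.

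The bound (8) also holds for this past, uniformly in the data. Integrate it over the data, multiply by $e^{\beta\varepsilon t/4}$ and sum over $t$. For almost every $\theta$, the probability that $|G|\le e^{-\varepsilon t}$ for some pair at time $t$ is then $O(e^{-\beta\varepsilon t/4})$. Outside this event, $\mu_t\ge\ell^{t-s}e^{-\varepsilon t}$, where $t-s$ counts the repetitions of the previous datum and has a geometric tail. Taking $\varepsilon$ small proves (10).

For $R>0$, say that the run *fails* at the first time $t$, equal to $0$ or a change time, for which $\mu_t\le4\delta R\lambda^t$. By the two claims, for small $R$ it never fails with positive probability, and the probability of failing at time $t$ decays exponentially. If it never fails, then (4), (5) and persistence show that all runs starting within $R$ of $u$ share its itinerary.

Now wait for a word that brings every run within $R$ of $\Sigma u$, and start the run from $u$ at that moment. If it fails, wait again and repeat. These trials begin at stopping times, so they are independent and identically distributed. The number of failures is geometric, and the waiting times and the durations of failed trials have exponential tails. The starting time $T$ of the successful trial therefore has an exponential tail.

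For $t\ge T$, any two runs are within $2R\lambda^{t-T}$ of each other after relabeling. This proves (9) and completes the proof of Theorem 2. ∎

In particular, the law of the unordered set of prototypes converges exponentially fast in Wasserstein distance, also on a finite training set.

### 5.4 Other rules

Theorem 1 applies to a Self-Organizing Map on any fixed connected graph, with $h$ positive and strictly decreasing. It also applies to the two recruiting rules described by Lepetz et al. (2006), with fixed positive recruiting factors and widths. These rules are persistent and satisfy (W) and (C).

Neighborhoods that give the winner and its neighbors the same gain need not satisfy (C). Algorithms that insert or delete prototypes are not covered.

## 6 Conclusion

At a constant step, rules built from comparisons of distances converge in a common sense, with or without a potential: all their runs are attracted by finitely many trajectories determined by the data. For K-means, rectangular Self-Organizing Maps and the Neural-Gas, under the hypotheses of Theorem 2, the initial state eventually affects only the labels of the prototypes.

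We do not claim that these trajectories minimize the energy. The merging times may also be very long when $\alpha$ is small. Two questions remain open:

- Can condition (2) and the exceptional exponents be removed for independent draws from a training set, and can K-means be included in that setting?
- Does Proposition 6 extend to all rules satisfying (C)?
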